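\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\e}{\epsilon}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}_{\mathcal{E}}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{frontmatter}

\title{The cost of eliminating the labels in $k$-submodular maximization subject to a matroid constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask whether the labels of a $k$-submodular function can be eliminated before the matroid constraint is known. The constraint sees only the support of a solution, so the real objective is the set function $g(S)$, the value of the best labeling of $S$. For monotone objectives, one submodular function approximates $g$ within a factor of $k$. We prove that the factor $k-\e$ is out of reach even for the maximum of $2^{cn}$ monotone submodular functions, where $n$ is the size of the ground set and $c=c(k,\e)>0$. This holds already when $g$ is the optimal welfare of $k$ coverage valuations. More generally, running a black-box $\alpha$-approximation algorithm on $2^{cn}$ monotone submodular functions chosen without seeing the matroid guarantees a ratio of at most $\frac{\alpha}{\alpha+(1-\alpha)k}+\e$, with $c$ now depending on $\alpha$ as well, while one function gives $\frac{\alpha}{k}$. As a corollary, reducing the number of labels from $k$ to $\ell$ costs exactly a factor of $\frac{k}{\ell}$.
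\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $E$ be a set of $n$ elements. A function $h:2^E\to\mathbb{R}$ is \emph{submodular} if
\[
h(P)+h(Q)\ge h(P\cup Q)+h(P\cap Q)\qquad\text{for all }P,Q\subseteq E.
\]
Write $[k]=\{1,\ldots,k\}$, and let $(k+1)^E$ be the set of tuples $\bp=(P_1,\ldots,P_k)$ of disjoint subsets of $E$. The elements of $P_i$ are said to have \emph{label} $i$, and $\supp(\bp)=\bigcup_iP_i$ is the \emph{support} of $\bp$. A function $f:(k+1)^E\to\mathbb{R}$ is \emph{$k$-submodular} if
\[
f(\bp)+f(\bq)\ge f(\bp\sqcup\bq)+f(\bp\sqcap\bq)\qquad\text{for all }\bp,\bq\in(k+1)^E.
\]
Here the $i$-th part of $\bp\sqcap\bq$ is $P_i\cap Q_i$, and that of $\bp\sqcup\bq$ is $(P_i\cup Q_i)\setminus\bigcup_{j\ne i}(P_j\cup Q_j)$.

The name is due to Huber and Kolmogorov~\cite{HK}. Ward and \v{Z}ivn\'y~\cite{WZ} studied unconstrained maximization, and analyzed both the greedy algorithm and a uniformly random labeling. Iwata et al.~\cite{ITY} obtained the ratio $\frac{k}{2k-1}$ for monotone functions, and Chen~\cite{Chen} recently proved it optimal in the value oracle model.

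For monotone functions, Ohsaka and Yoshida~\cite{OY} obtained the ratio $\frac12$ under a total size constraint, and Sakaue~\cite{Sak} extended it to a matroid constraint on the support. Niu et al.~\cite{NLZL} adapted the decreasing thresholds of Badanidiyuru and Vondr\'ak~\cite{BV} to this problem. With nearly linearly many queries, their algorithm achieves $\frac12-\e$ in the monotone case and $\frac13-\e$ in general. The second ratio has since been improved in polynomial time~\cite{CCG,Agg}, reaching $0.48$ in the work of Wang et al.~\cite{WWY}.

The algorithm of~\cite{NLZL} differs from its submodular ancestor in one step: it tries all $k$ labels of an element and keeps the best. The matroid never sees the labels, and the goal is simply an independent set maximizing
\[
g(S)=\max\{f(\bp):\supp(\bp)\subseteq S\}.
\]
We call $g$ the \emph{envelope} of $f$. The ratio $\frac12-\e$ is just what one would get if $g$ were submodular, which suggests the following question. \emph{Is $g$ within a constant factor of a submodular function? More generally, can we replace $f$ by a list of ordinary submodular functions on $E$ that serves for every matroid?} To our knowledge, this question has not been studied.

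The closest earlier work concerns the case $f(\bp)=\sum_if_i(P_i)$. Then $g(S)$ is the optimal welfare that $k$ bidders obtain from the items in $S$, also called the convolution of $f_1,\ldots,f_k$. Lehmann et al.~\cite{LLN} showed that convolution preserves gross substitutes, and gave a small example in which it does not preserve submodularity. We know of no lower bound on the distance from submodularity that grows with $k$. Distances between other classes of set functions are studied in~\cite{BDF,DDS,DFF}. In particular, Badanidiyuru et al.~\cite{BDF} showed that a maximum of additive functions can be a factor of $\Omega(\sqrt n)$ away from every submodular function, but such a maximum need not be an envelope.

A different way to remove the labels is to enlarge the ground set to $E\times[k]$. Singh et al.~\cite{SGB} and Chaudhury et al.~\cite{CGS} showed that a submodular extension to this set may be forced to lose non-negativity or monotonicity, respectively. That obstruction plays no role here, since our examples extend exactly to coverage functions on $E\times[k]$.

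In this paper, we answer both parts of the question negatively, for every $k\ge2$:
\begin{itemize}
\item We construct $k$ coverage valuations with the following property. For any list of $2^{cn}$ monotone submodular functions, there is a matroid in which each function of the list has an $\alpha$-approximately optimal basis worth at most $\big(\frac{\alpha}{\alpha+(1-\alpha)k}+\e\big)OPT$, even with its best labeling (Theorem~\ref{main}). For the ratio $\alpha=1-\frac1e$ of~\cite{CCPV}, this fraction is $\frac{e-1}{k+e-1}$. It is below $\frac12$ already for $k=2$, and it is optimal up to a constant factor.
\item We derive two sharp corollaries. The largest distance of the envelope of a monotone $k$-submodular function from submodularity is exactly $k$, as a supremum. Its distance from maxima of envelopes with $\ell<k$ labels is exactly $\frac k\ell$. Both lower bounds hold against maxima of exponentially many functions.
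\end{itemize}

The rest of the paper has three parts. Section~\ref{Pre} fixes notation and records the easy upper bound. Section~\ref{Main} gives the construction, its analysis and the corollaries. Section~\ref{Con} lists what remains open.

\section{Preliminaries}\label{Pre}

We identify $\bp$ with the vector of labels in $\{0,1,\ldots,k\}^E$, where $0$ marks an unused element. The vector $\bp|_S$ is obtained by erasing the labels outside $S$. All $k$-submodular functions below are non-negative. Such a function is \emph{monotone} if $f(\bp|_S)\le f(\bp)$ for all $\bp$ and $S$. Its envelope $g$ is a monotone set function whether or not $f$ is monotone. A \emph{coverage function} has the form $S\mapsto|\bigcup_{e\in S}U_e|$ for some finite sets $U_e$.

We use the following known results.

\begin{theorem}[{\cite[Theorems 7 and 10]{WZ}}]\label{wz}
Let $k\ge2$. A function $f$ is $k$-submodular if and only if $S\mapsto f(\bx|_S)$ is submodular for every $\bx\in[k]^E$, and the marginal gains of any two distinct labels of an unused element always have a non-negative sum. In that case, a uniformly random $\bx\in[k]^E$ satisfies $\Ex f(\bx)\ge\frac1k\max f$ if $k\ge3$, and $\Ex f(\bx)\ge\frac14\max f$ if $k=2$.
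\end{theorem}

\begin{lemma}[{\cite[Corollary 6]{WZ}}]\label{cover}
Let $h$ be non-negative and submodular. If every element of $S$ lies in exactly $p$ of the sets $T_1,\ldots,T_b\subseteq S$, then $\sum_ih(T_i)\ge p\,h(S)$.
\end{lemma}

\begin{lemma}[Azuma--Hoeffding inequality]\label{azuma}
Let $\xi_1,\ldots,\xi_D$ be an adapted sequence with values in an interval of length $R$. If each $\xi_\nu$ has non-positive expectation given the past, then $\Pr[\sum_\nu\xi_\nu>\Delta]\le\exp(-2\Delta^2/(DR^2))$ for every $\Delta>0$.
\end{lemma}

A \emph{matroid} $(E,\mathcal F)$ is a non-empty family $\mathcal F\subseteq2^E$ that is closed under taking subsets, and in which any member can be extended by an element of any larger member. Its maximal members are the \emph{bases}, and their common size is the \emph{rank}. The problem under study is
\[
OPT=\max\{f(\bp):\supp(\bp)\in\mathcal F\}=\max_{S\in\mathcal F}g(S).
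\]
Our lower bounds only need the matroids
\[
\mathcal F_{A,r}=\{S\subseteq A:|S|\le r\},
\]
which impose a total size constraint on a set $A$ of available elements.

\begin{definition}
A \emph{surrogate} is a non-negative monotone submodular set function. A set function $h$ \emph{approximates $g$ within $\gamma$} if $h(S)\le g(S)\le\gamma h(S)$ for all $S$.
\end{definition}

Write $h(X\mid C)=h(X\cup C)-h(C)$, omitting braces around single elements. For a surrogate $h$, this quantity is non-negative, subadditive in $X$ and non-increasing in $C$. Moreover, $\sum_{y\in S}h(y\mid S\setminus y)\le h(S)$, and $X\mapsto\min\{h(X\mid C),\theta\}$ is a surrogate for every $\theta\ge0$.

The upper bound follows directly from the results above.

\begin{lemma}\label{upper}
Let $f$ be $k$-submodular, and suppose that $f$ is monotone or $k\ge3$. For a uniformly random $\bx\in[k]^E$, the function $h(S)=\Ex f(\bx|_S)$ is a surrogate that approximates $g$ within $k$.
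\end{lemma}

\begin{proof}
The case $k=1$ is trivial. Otherwise, the characterization in Theorem~\ref{wz} shows that $h$ is submodular and monotone. Clearly $h\le g$. For $k\ge3$, the last part of that theorem, applied on the ground set $S$, gives $g(S)\le kh(S)$. If $f$ is monotone, let $\bo$ be an optimal labeling of all of $S$, and let $T\subseteq S$ be the set on which $\bx$ agrees with $\bo$. Then $h(S)\ge\Ex f(\bo|_T)\ge g(S)/k$ by Lemma~\ref{cover}.
\end{proof}

Consequently, in every matroid, an $\alpha$-approximate maximizer $Z$ of this one surrogate satisfies $g(Z)\ge\frac\alpha kOPT$.

\section{Eliminating the Labels under a Matroid Constraint}\label{Main}

In this section, we first construct two random sets whose values no surrogate compares correctly. We then prove this property and amplify it to exponentially long lists of surrogates. The two corollaries come last.

\subsection{A hard instance made of $k$ coverage functions}

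Fix $k\ge2$ and an integer $q\ge5$, and put
\[
m=qk,\quad d=km,\quad u=qd,\quad N=u^3,\quad N_0=N-u^2,\quad t=u^4.
\]
Let $M$ be a set of $d$ \emph{positions}, divided into \emph{rows} $M_1,\ldots,M_k$ of size $m$. A \emph{column} is any set that contains exactly one position of each row. The ground set $V=[N+2t]^M$ consists of all words with one symbol in each position. Define
\[
f(\bp)=\sum_{i=1}^kf_i(P_i),\qquad f_i(S)=\big|\{(j,y_j):y\in S,\ j\in M_i\}\big|.
\]
Thus a word with label $i$ covers the entries of its $i$-th row. Each $f_i$ is a coverage function, so $f$ is monotone and $k$-submodular by Theorem~\ref{wz}. Let $G$ be the group that permutes the symbols separately in each position. It acts on $V$ and preserves $f$ and $g$.

The symbols in $[N]$ are called \emph{common}, and the others \emph{private}. Algorithm~\ref{alg} samples a pair of subsets of $V$.

\begin{algorithm}[ht]
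\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Sampling procedure for the pair $(B,L)$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE An integer $s$ with $1\le s\le t$.
\ENSURE Disjoint subsets of $V$ of sizes $t$ and $s$.
\FOR{$l=1,\ldots,t$, independently}
\STATE Choose a uniformly random column. Let $y^l$ equal $N+l$ on this column, and give it independent uniform common symbols elsewhere.
\ENDFOR
\STATE Choose $a\in\{N_0+1,\ldots,N-1\}$ and $i\in[k]$ uniformly and independently.
\STATE For $l\in[s]$, let $z^l$ equal $N+t+l$ on $M_i$ and $a$ elsewhere.
\STATE $B\gets\{y^1,\ldots,y^t\}$ and $L\gets\{z^1,\ldots,z^s\}$. \label{trial}
\STATE If some word of $B$ contains the symbol $a$ twice or more, start again.
\RETURN $(\sigma B,\sigma L)$ for a uniformly random $\sigma\in G$.
\end{algorithmic}
\end{algorithm}

There are only $dN=t/q$ entries with a common symbol. Under any label, a word of $B$ covers exactly one private entry, and no other word of $B\cup L$ covers that entry. Under label $i$, the words of $L$ cover $ms=qks$ distinct private entries. Hence every output satisfies
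\begin{align}
g(B)&\le\Big(1+\frac1q\Big)t,\qquad g(B\cup L)\le g(B)+qks,\label{small}\\
g(B'\cup L)&\ge|B'|+qks\qquad\text{for all }B'\subseteq B.\label{large}
\end{align}

So a word of $L$ is worth about $qk$ words of $B$. We will show that, on average, a surrogate can value it at no more than about $q$ of them.

The reason is as follows. Suppose that all entries of a word are already covered, except those in a set $Q$ of positions. The best label of the word then gains $\max_i|Q\cap M_i|$. This is the maximum of additive functions familiar from~\cite{BDF}, and it is far from submodular in $Q$. In contrast, we will see that the gain assigned by a surrogate is almost submodular in $Q$. This needs different positions to be almost independent for the surrogate. We arrange that by conditioning on a random number of extra words, an idea taken from the pinning lemma of Montanari~\cite{Mon} and the correlation rounding of Raghavendra and Tan~\cite{RT}.

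\subsection{Proof of the lower bound}

Let $h$ be a $G$-invariant surrogate on $V$. Until Lemma~\ref{key}, we consider a single trial of Algorithm~\ref{alg}, stopped after Line~\ref{trial}. Let $\mathcal E$ be the event that the trial is accepted, and put $H=\Ex h(B)$. Note that the distribution of $(y^1,\ldots,y^t)$ is unchanged when the common symbols in any position are permuted.

Let $B_0$ be the set of words in $B$ whose common symbols are all at most $N_0$. For $j\in M$ and $b\in[N]$, let $S_j^b$ be the set of words $y\in B$ with $y_j=b$ whose common symbols in the other positions are all at most $N_0$. For $N_0\le b\le N$ and $Q\subseteq M$, define
\[
W^b=B_0\cup\bigcup_{N_0<b'\le b}\ \bigcup_{j\in M}S_j^{b'},\qquad
C_Q=W^{a-1}\cup\bigcup_{j\notin Q}S_j^a.
\]
Then $C_Q\subseteq B$, and no word of $C_Q$ has the symbol $a$ in a position of $Q$. With $x=(a,\ldots,a)\in V$, put
\[
\psi(Q)=h(x\mid C_Q),\qquad \eta_j=h(S_j^a\mid C_M)-h(S_j^a\mid C_{\{j\}}).
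\]
The function $\psi$ is non-negative and monotone, and $\eta_j\ge0$.

\begin{claim}\label{rows}
Let $\bar\psi$ be the average of $\psi(Q)$ over all columns $Q$. In every trial,
\[
\sum_{i=1}^k\psi(M_i)\le(k+m)\bar\psi+\sum_{j\in M}\eta_j.
\]
\end{claim}

\begin{proof}
For $j\notin Q$ we have $C_Q=C_{Q\cup j}\cup S_j^a$, and therefore
\[
\psi(Q\cup j)-\psi(Q)=h(S_j^a\mid C_{Q\cup j})-h(S_j^a\mid C_{Q\cup j}\cup x).
\]
Replace $Q$ by a larger set $Q'$ with $j\notin Q'$. Since $C_M\subseteq C_{Q'\cup j}\subseteq C_{Q\cup j}\subseteq C_{\{j\}}$, the first term on the right grows by at most $\eta_j$. The subtracted term does not decrease. Thus
\begin{equation}\label{almost}
\psi(Q'\cup j)-\psi(Q')\le\psi(Q\cup j)-\psi(Q)+\eta_j.
\end{equation}
Now let $Q$ be a uniformly random column, and let $Q_i$ be its part in the first $i$ rows. Adding the positions of $M_i$ to $Q_{i-1}$ one at a time and using~(\ref{almost}), we get
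\begin{align*}
\psi(M_i)&\le\psi(Q_{i-1}\cup M_i)\\
&\le\psi(Q_{i-1})+\sum_{j\in M_i}\big(\psi(Q_{i-1}\cup j)-\psi(Q_{i-1})+\eta_j\big).
\end{align*}
Averaging over $Q$ gives
\[
\psi(M_i)\le\bar\psi+m\,\Ex_Q\big[\psi(Q_i)-\psi(Q_{i-1})\big]+\sum_{j\in M_i}\eta_j.
\]
When we sum over $i$, the middle terms telescope to $m(\bar\psi-\psi(\emptyset))\le m\bar\psi$.
\end{proof}

\begin{claim}\label{pin}
For every $j\in M$, we have $\Ex\eta_j\le\dfrac{H}{N_0(u^2-1)}$.
\end{claim}

\begin{proof}
Fix $a$, and swap the symbols $a$ and $N$ in position $j$. This preserves $h$ and the distribution of $B$. It exchanges the roles of $S_j^a$ and $S_j^N$, and leaves $C_M=W^{a-1}$ and $C_{\{j\}}$ unchanged. Since $C_{\{j\}}\subseteq W^a$, for this $a$ we have
\begin{align*}
\Ex\eta_j&=\Ex\big[h(S_j^N\mid W^{a-1})-h(S_j^N\mid C_{\{j\}})\big]\\
&\le\Ex\big[h(S_j^N\mid W^{a-1})-h(S_j^N\mid W^a)\big].
\end{align*}
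Summed over the $u^2-1$ values of $a$, the last expression telescopes to at most $\Ex h(S_j^N\mid B_0)$.

It remains to bound this quantity by $H/N_0$. For $b\le N_0$, let $U^b=S_j^1\cup\dots\cup S_j^{b-1}\subseteq B_0$. Swapping $b$ and $N$ in position $j$ leaves $U^b$ unchanged, so
\[
\Ex h(S_j^N\mid B_0)\le\Ex h(S_j^N\mid U^b)=\Ex h(S_j^b\mid U^b).
\]
The right sides, summed over $b\in[N_0]$, telescope to at most $H$.
\end{proof}

\begin{claim}\label{cols}
We have $\Ex[\ind\,\bar\psi]\le\dfrac{q}{q-1}\cdot\dfrac Ht$.
\end{claim}

\begin{proof}
Fix $a$ and a column $Q$. Let $\pi\in G$ swap $a$ and $N_0$ in every position outside $Q$. Let $B^Q$ consist of the words $y\in B$ such that all common symbols of $\pi y$ are at most $N_0$. The common symbols of such a word $y$ lie in $[N_0]\cup\{a\}$, and $a$ can occur only outside $Q$. On the event $\mathcal E$ it occurs at most once, so $B^Q\subseteq C_Q$. Furthermore, $\pi B^Q$ has the same distribution as $B_0$. Writing $B_0^-=B_0\setminus y^t$, we obtain
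\begin{equation}\label{col1}
\Ex[\ind\,\psi(Q)]\le\Ex h(x\mid B^Q)=\Ex h(\pi x\mid B_0)\le\Ex h(\pi x\mid B_0^-).
\end{equation}

The word $\pi x$ equals $a$ on $Q$ and $N_0$ elsewhere. Let $y$ be any possible value of $y^t$ with column $Q$ and with all common symbols at most $N_0$. Swap $a$ with $N+t$ in the positions of $Q$, and swap $N_0$ with $y_j$ in each position $j\notin Q$. This maps $\pi x$ to $y$. It also preserves the distribution of $B_0^-$, whose words contain neither $a$ nor $N+t$. Hence the right side of~(\ref{col1}) equals $\Ex h(y\mid B_0^-)$.

The word $y^t$ is independent of $B_0^-$. It belongs to $B_0$ with probability
\[
\rho=(N_0/N)^{d-k}\ge1-\frac du=1-\frac1q,
\]
and its column remains uniform given this event. Averaging~(\ref{col1}) over $Q$ therefore yields
\begin{align*}
\Ex[\ind\,\bar\psi]&\le\frac1\rho\,\Ex\big[\mathbf 1_{y^t\in B_0}\,h(y^t\mid B_0\setminus y^t)\big]\\
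&=\frac1{\rho t}\,\Ex\sum_{y\in B_0}h(y\mid B_0\setminus y)\ \le\ \frac H{\rho t}.
\end{align*}
The equality holds because $y^1,\ldots,y^t$ are exchangeable up to a renaming of their private symbols, which preserves $h$.
\end{proof}

The three claims combine into one linear inequality that holds for all surrogates.

\begin{lemma}\label{key}
Let $(B,L)$ be the output of Algorithm~\ref{alg}, and let $\lambda=(q+4)s/t$. Every surrogate $h$ on $V$ satisfies
\[
\Ex\,h(L\mid B)\le\lambda\,\Ex\,h(B).
\]
\end{lemma}

\begin{proof}
The last line of the algorithm has the effect of replacing $h$ by its average over $G$, which is a $G$-invariant surrogate. So it suffices to prove, for invariant $h$ and a single trial, that $\Ex[\ind\,h(L\mid B)]\le\lambda\,\Ex[\ind\,h(B)]$.

Swapping $a$ and $N+t+l$ in all positions of $M_i$ fixes every word of $C_{M_i}$ and maps $x$ to $z^l$. Thus
\[
h(L\mid B)\le\sum_{l=1}^sh(z^l\mid C_{M_i})=s\,\psi(M_i).
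\]
We average over $i$ and apply Claims~\ref{rows}--\ref{cols}. Using $N_0(u^2-1)\ge u^5/2$ and $q\ge5$,
\begin{align*}
\Ex[\ind\,h(L\mid B)]&\le\frac sk\Big(\frac{(k+m)q}{(q-1)t}+\frac{2d}{u^5}\Big)H\\
&=\Big(\frac{q(q+1)}{q-1}+\frac2{qk}\Big)\frac{sH}t\ \le\ (q+3)\frac{sH}t.
\end{align*}

For the other side, fix $B$ and $a$, and permute the common symbols uniformly and independently in each position. This does not change $h(B)$, and the probability that some word then contains $a$ twice is at most $t\binom d2/N^2\le1/(2q^2)$. Since the permutation preserves the distribution of $B$,
\[
\Ex[\ind\,h(B)]\ge\Big(1-\frac1{2q^2}\Big)H\ge\frac{q+3}{q+4}H.\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Let $k\ge2$, $\alpha\in(0,1)$ and $\e>0$. There is $c>0$ such that, for all sufficiently large $n$, some function $f(\bp)=\sum_{i=1}^kf_i(P_i)$ on $n$ elements, with coverage functions $f_i$, has the following property. For every family $\mathcal H$ of at most $2^{cn}$ surrogates, there is a matroid $\mathcal F=\mathcal F_{A,r}$ with $OPT>0$ in which each $h\in\mathcal H$ has a basis $Z_h$ satisfying
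\[
h(Z_h)\ge\alpha\max_{S\in\mathcal F}h(S)\quad\text{and}\quad
g(Z_h)\le\Big(\frac{\alpha}{\alpha+(1-\alpha)k}+\e\Big)OPT.
\]
\end{theorem}

\begin{proof}
Take $q$ large and set
\[
s=\Big\lfloor\Big(\frac{1-2/q}{\alpha}-1\Big)\frac t{q+4}\Big\rfloor,
\qquad\text{so that}\qquad 1+\lambda\le\frac{1-2/q}{\alpha}.
\]
As $q\to\infty$ we have $qs/t\to(1-\alpha)/\alpha$. We may therefore fix $q$ so that $1\le s\le t$ and
\begin{equation}\label{ratio}
\frac{(1+1/q)t+ks}{t-s+qks}\le\frac{\alpha}{\alpha+(1-\alpha)k}+\e.
\end{equation}

Let $E$ consist of $D=\lfloor n/|V|\rfloor$ disjoint copies $V_1,\ldots,V_D$ of $V$, padded with elements that cover nothing. Let $f$ be the sum of the $D$ copies of the function above. Then $g$ is the sum of the $D$ envelopes. Run Algorithm~\ref{alg} independently in each copy to obtain pairs $(B_\nu,L_\nu)$, and put
\[
A=\bigcup_{\nu=1}^D(B_\nu\cup L_\nu),\qquad r=Dt+\lfloor D/q\rfloor s.
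\]

\textbf{Step 1}: A family of poor bases.

For $J\subseteq[D]$, let $Z(J)=\bigcup_{\nu}B_\nu\cup\bigcup_{\nu\in J}L_\nu$. If $|J|=\lfloor D/q\rfloor$, then $Z(J)$ is a basis, and~(\ref{small}) gives $g(Z(J))\le D((1+1/q)t+ks)$. On the other hand, taking $L_\nu$ and $t-s$ words of $B_\nu$ in every copy gives an independent set. Hence $OPT\ge D(t-s+qks)$ by~(\ref{large}). By~(\ref{ratio}), all these bases satisfy the second inequality of the theorem.

Since $h$ is monotone, it now suffices to find for each $h\in\mathcal H$ a set $J$ with
\begin{equation}\label{goal}
|J|\le D/q\qquad\text{and}\qquad h(Z(J))\ge\alpha h(A).
\end{equation}

\textbf{Step 2}: One surrogate and one threshold.

Fix a surrogate $h$ and a number $\theta>0$. Starting from $Z_0=\emptyset$ and $J=\emptyset$, process the copies in order. For copy $\nu$, define
\[
\phi_\nu(S)=\min\{h(S\mid Z_{\nu-1}),\theta\}\qquad(S\subseteq V_\nu).
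\]
If $\phi_\nu(B_\nu\cup L_\nu)=\theta$, add $\nu$ to $J$ and let $Z_\nu=Z_{\nu-1}\cup B_\nu\cup L_\nu$. Otherwise let $Z_\nu=Z_{\nu-1}\cup B_\nu$. At the end, $Z_D=Z(J)$ and
\begin{equation}\label{few}
|J|\,\theta\le h(Z_D)\le h(A).
\end{equation}

Given the earlier copies, $\phi_\nu$ is a fixed surrogate on $V_\nu$. By Lemma~\ref{key}, the variable
\[
\xi_\nu=\phi_\nu(L_\nu\mid B_\nu)-\lambda\phi_\nu(B_\nu)\in[-\lambda\theta,\theta]
\]
has non-positive conditional expectation. Since $1+\lambda\le1/\alpha$, Lemma~\ref{azuma} shows that $\sum_\nu\xi_\nu\le\theta D/q^2$ except with probability at most $\exp(-2\alpha^2D/q^4)$.

Suppose that this bound holds. For $\nu\notin J$ the truncation is inactive on $B_\nu\cup L_\nu$, so $\phi_\nu(L_\nu\mid B_\nu)=h(L_\nu\mid Z_\nu)$. For every $\nu$, we also have $\phi_\nu(B_\nu)\le h(Z_\nu)-h(Z_{\nu-1})$. Therefore
\begin{align}
h(A)-h(Z_D)&\le\sum_{\nu\notin J}h(L_\nu\mid Z_\nu)\le\sum_{\nu=1}^D\phi_\nu(L_\nu\mid B_\nu)\notag\\
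&\le\lambda h(Z_D)+\frac{\theta D}{q^2}.\label{rest}
\end{align}

\textbf{Step 3}: All surrogates and the choice of the threshold.

For each $h\in\mathcal H$, apply Step 2 to all thresholds $\theta=q\tau/D$, where $\tau$ is a positive number of the form $b\cdot h(e)$ with $b\in[n]$ and $e\in E$. There are at most $n^2$ such thresholds, and they do not depend on $A$. Put $c=\alpha^2/(q^4|V|)$. For large $n$,
\[
2^{cn}n^2\exp(-2\alpha^2D/q^4)\le2^{cn}n^2\exp(2-2cn)<1.
\]
So there is an outcome in which~(\ref{rest}) holds for all these pairs $(h,\theta)$. Fix it, and let $h\in\mathcal H$.

If $h(A)=0$, then~(\ref{goal}) holds with $J=\emptyset$. Otherwise, let $e$ maximize $h(e)$ over $A$, so that $h(e)\le h(A)\le nh(e)$. Then $\tau=\lceil h(A)/h(e)\rceil h(e)$ is one of the numbers above, and $h(A)\le\tau\le2h(A)$. For $\theta=q\tau/D$, inequality~(\ref{few}) gives $|J|\le D/q$, and~(\ref{rest}) gives
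\[
(1+\lambda)h(Z_D)\ge h(A)-\frac\tau q\ge\Big(1-\frac2q\Big)h(A).
\]
Thus $h(Z_D)\ge\alpha h(A)$, which proves~(\ref{goal}).
\end{proof}

In Theorem~\ref{main}, the surrogates may depend on $f$ in any way, and they need not be close to $g$ or efficiently computable. The theorem bounds what follows from the ratio $\alpha$ alone. It does not say that a particular algorithm returns the basis $Z_h$.

\subsection{Two corollaries on approximating the envelope}

The first corollary shows that Lemma~\ref{upper} is best possible.

\begin{corollary}\label{cor1}
Let $k\ge2$ and $\e>0$. There is $c>0$ such that, for all sufficiently large $n$, the convolution $g$ of some $k$ coverage functions on $n$ elements has both of the following properties.
\begin{enumerate}[(a)]
\item No maximum of at most $2^{cn}$ surrogates approximates $g$ within $k-\e$.
\item No submodular function, monotone or not, approximates $g$ within $k-\e$.
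\end{enumerate}
Hence $k$ is the smallest factor within which submodular functions approximate the envelopes of all monotone $k$-submodular functions. For $k\ge3$, the same is true without monotonicity.
\end{corollary}

\begin{proof}
Choose first $\alpha$ and then $\e'$ so small that $\beta=\frac{\alpha}{\alpha+(1-\alpha)k}+\e'$ satisfies $\alpha/\beta>k-\e$. Take $c$ and $f$ from Theorem~\ref{main} for these parameters.

Suppose that $\max_{h\in\mathcal H}h$ approximates $g$ within $\gamma$, where $|\mathcal H|\le2^{cn}$. Let $O$ maximize $g$ in the matroid given by the theorem, and choose $h\in\mathcal H$ with $h(O)\ge OPT/\gamma$. Then
\[
\beta\cdot OPT\ge g(Z_h)\ge h(Z_h)\ge\alpha h(O)\ge\frac\alpha\gamma OPT.
\]
So $\gamma>k-\e$, which proves (a).

For (b), let a submodular function $h$ approximate $g$ within $\gamma$, and put $h'(S)=\min_{T\supseteq S}h(T)$. This function is non-negative and monotone. It is submodular, as one sees by applying the submodularity of $h$ to two minimizers. Since $g$ is monotone, $g/\gamma\le h'\le h\le g$, and (a) applies to $h'$. The last two assertions follow together with Lemma~\ref{upper}.
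\end{proof}

For a single surrogate, the loss already occurs on sets of size polynomial in $k$. Take $s=t=(qk)^8$, and assume $h\le g\le\gamma h$ only on the subsets of $V$ of size $t$. Lemma~\ref{key} gives $\Ex h(L)\le(q+5)\Ex h(B)$, so~(\ref{small}) and~(\ref{large}) imply
\begin{equation}\label{rank}
\gamma\ge\frac{q^2}{(q+1)(q+5)}\,k.
\end{equation}

The number of value queries in~\cite{NLZL} is proportional to $k$, so one might also try to reduce the number of labels in advance without eliminating them. The second corollary shows that the envelope is then distorted by exactly the factor that is saved.

\begin{corollary}\label{cor2}
Let $1\le\ell<k$. The envelope of any monotone $k$-submodular function is approximated within $\frac k\ell$ by the maximum of $k$ envelopes of monotone $\ell$-submodular functions. For every $\e>0$, there is $c>0$ such that, for all sufficiently large $n$, even $2^{cn}$ such envelopes do not always achieve the factor $\frac k\ell-\e$.
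\end{corollary}

\begin{proof}
For $b\in[k]$, restrict $f$ to the labels $b+1,\ldots,b+\ell$ modulo $k$. The restriction is monotone and $\ell$-submodular, and its envelope $g_b$ is at most $g$. Let $\bo$ be an optimal labeling of all of $S$. The label of each element is allowed in exactly $\ell$ of the restrictions, so Lemma~\ref{cover} gives $\sum_bg_b(S)\ge\ell g(S)$. This proves the first statement.

For the second, take $g$ from Corollary~\ref{cor1}, and suppose that a maximum of at most $2^{cn}$ such envelopes approximates it within $\gamma$. By Lemma~\ref{upper}, each of these envelopes is approximated within $\ell$ by a surrogate. The maximum of the surrogates approximates $g$ within $\ell\gamma$, and hence $\ell\gamma>k-\e$.
\end{proof}

\section{Conclusion}\label{Con}

In this paper, we have shown that the value of the best labeling of a set can be a factor of $k$ away from submodularity, and that exponentially many surrogates do not reduce this factor. Thus the guarantee of the decreasing-threshold algorithm, which is independent of $k$, cannot be recovered by first removing the labels and then using a submodular algorithm as a black box.

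Three gaps remain. For a given $\alpha$, our bounds $\frac\alpha k$ and $\frac{\alpha}{\alpha+(1-\alpha)k}$ differ by a factor of up to $\frac1{1-\alpha}$. For non-monotone functions with $k=2$, Theorem~\ref{wz} and Corollary~\ref{cor1} only place the worst distance between $2$ and $4$. Finally, when $k$ is unrestricted, inequality~(\ref{rank}) with $q=5$ gives a distance of $\Omega(r^{1/8})$ on sets of size $r$. However, our ground set has $k^{O(k^2)}$ elements, and we do not know whether the distance can be polynomial in $n$.

\end{document}
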